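\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{mathrsfs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{{\mathbb E}\,}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\Reg}{\mathscr R}
\newcommand{\Risk}{\mathscr E}
\newcommand{\jp}{\mathbf{p}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\rank}{rank}

\begin{document}

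\title{Batch-to-Online Conversion below the Dimension\\ through Minimax Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded linear game in $d$ dimensions can be learned online, to fixed accuracy, in $O(d)$ rounds. We ask whether polynomially fewer rounds suffice whenever the game can be learned from few i.i.d.\ samples, and we show that the answer depends on symmetry. If the adversary's set is symmetric, a batch learner with sample size $m$ implies an online learner that needs only $O((d\log d)^{2/3}m^{1/3})$ rounds. The same bound relates the sequential and classical fat-shattering dimensions of any $d$-dimensional function class, at arbitrarily close scales. Without symmetry, no such bound holds. We construct games whose excess risk is $O(\log m/\sqrt m)$ in every dimension, and whose minimax regret is within logarithmic factors of the largest possible value, $\sqrt{dT}$. Both results start from the stochastic representation of minimax regret, which lets us analyze the game without designing an online algorithm. We do not determine the best exponent of $d$ in the symmetric case: it lies between $1/2$ and $2/3$.
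\end{abstract}

\section{Introduction}
\label{sec:intro}

Online Learning supplies Statistical Learning with many of its algorithms. A strategy with small regret against an adversary can be run on an i.i.d.\ sample, and the average of its decisions then has small excess risk \cite{CCG}. In the other direction there is no general conversion, as thresholds on the line show \cite{Littlestone}. Thresholds, however, span a space of infinite dimension. For a bounded linear problem in $\R^d$, both the number of samples and the number of adversarial rounds needed for a fixed accuracy are $O(d)$, and it is natural to ask how the two are related within this range.

For familiar geometries they are essentially equal. Mirror descent is optimal for online linear optimization over symmetric sets \cite{SST,GSJ}, and Srebro, Sridharan and Tewari \cite{SST} remark that online, statistical and oracle optimality coincide in nearly every setting known to them. Sridharan \cite{Sridharan} proves such an equivalence under additional assumptions on the geometry. Some assumption is needed, because of James's nonreflexive spaces of type 2 \cite{James}. For an arbitrary geometry, the known route from a batch learner to an online learner passes through a finite domain. The batch learner is run on every possible sample, and its outputs serve as experts, in the manner of Kakade and Kalai \cite{KakadeKalai}. With sample size $m$ and $N$ outcomes this costs about $m\log N$ rounds, and bounds of Sauer--Shelah type \cite{ABCH,MV} depend on $\log N$ as well. Discretizing a $d$-dimensional set can require $\log N\approx d$, so nothing is gained over the dimension bound.

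The same gap appears in convex optimization. The classical fat-shattering dimension of the associated linear class gives lower bounds on oracle complexity \cite{SS,Sridharan}, while the recent upper bounds of \cite{BGMM} involve its sequential counterpart from \cite{RST}. We know of no general result in which a small classical dimension at one fixed scale forces the sequential dimension to be $o(d)$.

In this paper, we determine whether statistical learnability at a single accuracy always saves a power of the dimension online. For symmetric games, and for the dimensions that govern supervised learning, it does: $d$ can be replaced by roughly $d^{2/3}$. For general games it does not: a game can be nearly as easy as possible in the batch setting and nearly as hard as possible online. Our starting point is the theorem of Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR}, which turns minimax regret into an expectation under a stochastic process. This expectation can be split into three parts that are controlled for unrelated reasons. In one part the adversary has few actions, in another the comparator has few actions, and the last part is Euclidean.

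Let $\F\subset\R^d$ be convex and compact, let $\Z\subset\R^d$ be compact, and assume that $|\la f,z\ra|\le1$ for all $f\in\F$ and $z\in\Z$. We call the game \emph{symmetric} if $\Z=-\Z$. No symmetry is asked of $\F$.

\begin{center}
\fbox{\begin{minipage}{.9\columnwidth}
{\bf Linear Game in Dimension $d$}

For $t=1,\ldots,T$:
\begin{itemize}
\setlength{\itemsep}{-1pt}
\item the Player commits to $f_t\in\F$;
\item the Adversary reveals $z_t\in\Z$;
\item the Player pays $\la f_t,z_t\ra$.
\end{itemize}
\end{minipage}}
\end{center}

The minimax regret and the minimax excess risk are
\begin{align*}
\Reg_T&=\inf_{f_1}\sup_{z_1}\cdots\inf_{f_T}\sup_{z_T}\left(\sum_{t=1}^T\la f_t,z_t\ra-\min_{f\in\F}\sum_{t=1}^T\la f,z_t\ra\right),\\
\Risk_m&=\inf_{A:\Z^m\to\F}\ \sup_p\ \Big(\E_{S\sim p^m}\la A(S),\E_pZ\ra-\Phi(p)\Big),
\end{align*}
where $p$ ranges over distributions on $\Z$ and $\Phi(p)=\min_{f\in\F}\la f,\E_pZ\ra$. Let $T(\eps)$ be the least $T\ge1$ with $\Reg_T\le\eps T$, and let $m(\eps)$ be the least $m\ge1$ with $\Risk_m\le\eps$. We formalize the problem as follows: is there an absolute constant $c>0$, and a function $\psi$, such that
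\begin{equation}
\label{eq:question}
T(3\eps)\ \le\ \psi\big(\eps,m(\eps)\big)\cdot d^{\,1-c}
\end{equation}
for all games and all $\eps\in(0,1)$? Nothing is assumed about accuracies finer than $\eps$. The game may, for instance, contain a copy of the hardest $d$-dimensional game scaled down by a factor $\eps/2$.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change, and we abbreviate
$$D=d\log(ed).$$

\section{Passing to the Dual Game}
\label{sec:dual}

We write $\E_{t-1}$ for expectation conditional on the first $t-1$ rounds. The following is Theorem~1 of \cite{AABR}, specialized to linear losses.\footnote{This is the only result of \cite{AABR} that we use. The preprint also states a bound on regret by classical Rademacher averages. In general that bound requires the sequential averages of \cite{RST}.}

\begin{theorem}[\cite{AABR}]
\label{thm:dual}
For a joint distribution $\jp$ on $\Z^T$ with conditional distributions $p_t=p_t(\cdot\,|Z_1,\ldots,Z_{t-1})$, let
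$$\Reg_T(\jp)=\E\left[\sum_{t=1}^T\Phi(p_t)-\min_{f\in\F}\sum_{t=1}^T\la f,Z_t\ra\right].$$
Then $\Reg_T=\sup_{\jp}\Reg_T(\jp)$.
\end{theorem}

Let $\sigma(x)=\max_{f\in\F}\la f,-x\ra$. This function is sublinear, and $\Phi(p)=-\sigma(\E_pZ)$. Therefore
\begin{equation}
\label{eq:martingale}
\Reg_T(\jp)=\E\left[\sigma\Big(\sum_tZ_t\Big)-\sum_t\sigma(\E_{t-1}Z_t)\right]\le\E\sigma(M),
\qquad M=\sum_{t=1}^T(Z_t-\E_{t-1}Z_t).
\end{equation}

The familiar dimension bound follows at once. Let $\Sigma=\E MM^\top$, with pseudoinverse $\Sigma^+$. Martingale differences are orthogonal, so $f^\top\Sigma f\le T$ for every $f\in\F$. Since $M$ lies in the range of $\Sigma$ almost surely, Cauchy--Schwarz gives $\sigma(M)\le\sqrt{T\cdot M^\top\Sigma^+M}$. Finally $\E M^\top\Sigma^+M\le d$, and so
\begin{equation}
\label{eq:trivial}
\Reg_T\le\sqrt{dT},\qquad T(\eps)\le\lceil d/\eps^2\rceil.
\end{equation}

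We will make repeated use of the standard maximal inequality that follows from Hoeffding's lemma. Suppose that each of $U_1,\ldots,U_N$ is a sum of at most $T$ martingale differences, and that each difference lies, given its past, in an interval of length $2L$. Then, whatever the joint distribution of the $U_i$,
\begin{equation}
\label{eq:maximal}
\E\max_{i\le N}U_i\le L\sqrt{2T\log N}.
\end{equation}

\section{Quantizing the Adversary}
\label{sec:quantize}

To use a batch learner, we would like to replace $\Z$ by a small finite subset. It may take $e^{\Omega(d)}$ points to approximate every $z$ uniformly over $\F$. Equation~\eqref{eq:martingale} asks for less than this: the rounding errors may be large in every round, provided that their centered sum is small. We show in this section that far fewer points achieve the weaker goal.

\subsection{Two Facts from Convex Geometry}

Let $|\cdot|$ be the Euclidean norm, and let $w(S)=\E\sup_{x\in S}\la g,x\ra$ be the Gaussian width of $S$, where $g$ is a standard Gaussian vector. Both facts below can be found in \cite[Chapters 2, 3 and 5]{Pisier}. The first combines results of Lewis, of Figiel and Tomczak-Jaegermann \cite{FTJ}, and of Pisier.

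\begin{proposition}[The $MM^*$ estimate]
\label{prop:mm}
For every symmetric convex body $K\subset\R^d$ there is an invertible linear map $Q$ such that $w(QK)\,w((QK)^\circ)\le CD$, where ${}^\circ$ denotes the polar body.
\end{proposition}

\begin{proposition}[Sudakov's inequality]
\label{prop:sudakov}
There is an absolute constant $C_0$ such that, if $S$ contains $N$ points at pairwise Euclidean distances greater than $\rho$, then $\log N\le(C_0w(S)/\rho)^2$.
\end{proposition}

It is classical that these facts give a single Euclidean structure in which a body and its polar can both be covered economically. We apply them to the two players.

\subsection{The Rounding Error}

\begin{lemma}
\label{lem:quantize}
Let $\F,\Z\subset\R^d$ be nonempty bounded sets with $|\la f,z\ra|\le1$ on $\F\times\Z$, and let $k>0$. There are a set $\Z_0\subseteq\Z$ of at most $e^k$ points and a map $\pi:\Z\to\Z_0$ with the following property. For every adapted process $(Z_t,Y_t)_{t\le T}$ in $\Z\times\{\pm1\}$, the centered errors
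$$\xi_t=Y_t(Z_t-\pi Z_t)-\E_{t-1}\big[Y_t(Z_t-\pi Z_t)\big]$$
satisfy
$$\E\sup_{f\in\F}\Big\la f,\sum_{t=1}^T\xi_t\Big\ra\le C\sqrt{DT}\,k^{-1/4}.$$
\end{lemma}

\begin{proof}
Let $K$ be the intersection of $\{f:|\la f,z\ra|\le1\text{ for all }z\in\Z\}$ with a centered Euclidean ball that contains $\F$ in its interior. Then $K$ is a symmetric convex body, $\F\subseteq K$ and $\Z\subseteq K^\circ$. Take $Q$ from Proposition~\ref{prop:mm}. Replacing $f$ by $Qf$ and $z$ by $Q^{-\top}z$ changes no inner product, so we may assume that $w(K)w(K^\circ)\le CD$. Put
$$j=\frac{D}{\sqrt k},\qquad a=\frac{C_0w(K)}{\sqrt j},\qquad b=\frac{C_0w(K^\circ)}{\sqrt k}.$$
With these choices,
\begin{equation}
\label{eq:radii}
\sqrt j=\sqrt D\,k^{-1/4},\qquad ab\le\frac{CD}{\sqrt{jk}}=C\sqrt D\,k^{-1/4}.
\end{equation}
Let $\F_0\subseteq\F$ be a maximal set with pairwise distances greater than $a$, and let $\Z_0\subseteq\Z$ be a maximal set with pairwise distances greater than $b$. By Proposition~\ref{prop:sudakov}, $|\F_0|\le e^j$ and $|\Z_0|\le e^k$. Let $\pi z$ be the point of $\Z_0$ nearest to $z$, with ties broken in a fixed order. By maximality, $|z-\pi z|\le b$, and every $f\in\F$ is within distance $a$ of $\F_0$. Hence, writing $\Xi=\sum_t\xi_t$,
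$$\sup_{f\in\F}\la f,\Xi\ra\le\max_{f\in\F_0}\la f,\Xi\ra+a|\Xi|.$$
For $f\in\F_0$ we have $\la f,Y_t(Z_t-\pi Z_t)\ra\in[-2,2]$. By \eqref{eq:maximal}, the first term has expectation at most $2\sqrt{2Tj}$. For the second, $\E|\Xi|^2=\sum_t\E|\xi_t|^2\le b^2T$. The lemma now follows from \eqref{eq:radii}.
\end{proof}

Observe that $\Z_0$ consists of legal moves of the Adversary. Any statistical guarantee for $\Z$ therefore holds for $\Z_0$ as well.

\section{Upper Bounds}
\label{sec:upper}

We now bound the contribution of the finite set $\Z_0$ in two ways. The first uses an arbitrary batch learner, and answers \eqref{eq:question} for symmetric games. The second uses only the fat-shattering dimension.

\subsection{Symmetric Games: Using a Batch Learner}

\begin{theorem}
\label{thm:upper}
For every symmetric linear game in dimension $d$, and all $m,T\ge1$,
$$\Reg_T\le2T\Risk_m+C\,D^{1/3}m^{1/6}\sqrt T.$$
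Consequently, for every $\eps\in(0,1)$,
$$T(3\eps)\le\frac{C}{\eps^2}\,D^{2/3}\,m(\eps)^{1/3}.$$
\end{theorem}

\begin{proof}
If $m>D$, the first bound follows from \eqref{eq:trivial}. Otherwise, apply Lemma~\ref{lem:quantize} with $k=(D/m)^{2/3}\ge1$. Fix $\jp$, and split the martingale in \eqref{eq:martingale} as $M=M'+M''$, where
$$M'=\sum_{t=1}^T(\pi Z_t-\E_{t-1}\pi Z_t).$$
By sublinearity, $\Reg_T(\jp)\le\E\sigma(M')+\E\sigma(M'')$. The lemma, with every $Y_t=-1$, gives
\begin{equation}
\label{eq:second}
\E\sigma(M'')\le C\sqrt{DT}\,k^{-1/4}.
\end{equation}

We turn to $M'$. Let $\Z_1=\Z_0\cup(-\Z_0)$, which is a subset of $\Z$ by symmetry. On every realization, $x=M'/(2T)$ lies in the convex hull of $\Z_1$, so it is the mean of some distribution $q$ on $\Z_1$. Fix $\alpha>\Risk_m$ and a learner $A$ whose excess risk is at most $\alpha$ under every distribution. Applied to $q$, this guarantee reads
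$$\E_{S\sim q^m}\la A(S),x\ra\le-\sigma(x)+\alpha.$$
Some sample $S\in\Z_1^m$ does at least as well as the average. Multiplying by $2T$, we obtain
$$\sigma(M')\le2T\alpha+\max_{S\in\Z_1^m}\la A(S),-M'\ra.$$
Although $q$ depends on the realization, the set $\{A(S):S\in\Z_1^m\}$ does not. It has at most $(2e^k)^m$ elements, all in $\F$, and so \eqref{eq:maximal} yields
\begin{equation}
\label{eq:first}
\E\sigma(M')\le2T\alpha+\sqrt{2Tm(k+\log2)}.
\end{equation}
Our choice of $k$ makes both $\sqrt{mk}$ and $\sqrt D\,k^{-1/4}$ equal to $D^{1/3}m^{1/6}$. Add \eqref{eq:second} and \eqref{eq:first}, let $\alpha$ decrease to $\Risk_m$, and apply Theorem~\ref{thm:dual}. For the second claim, take $m=m(\eps)$ and choose $T$ so that the last term of the first bound is at most $\eps T$.
\end{proof}

Thus \eqref{eq:question} holds for symmetric games with any $c<1/3$.

We remark on a consequence for optimization. Suppose that $h$ is convex on $\F$, and that an oracle returns subgradients of $h$ in the symmetric set $\Z$. Feed these subgradients to a minimax strategy. By convexity, the average of its first $T$ moves is within $\Reg_T/T$ of the minimum of $h$. Hence a $3\eps$-minimizer can be found with $CD^{2/3}m(\eps)^{1/3}/\eps^2$ queries, though we make no claim about running time. At fixed accuracy this is polynomially smaller than the cutting-plane bound $O(d\log(1/\eps))$ in every geometry for which $m(\eps)$ is polynomially smaller than $d$.

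\subsection{Function Classes: Using the Fat-Shattering Dimension}

\begin{definition}
Let $\G\subseteq[-1,1]^\X$ and $\gamma>0$. The \emph{sequential fat-shattering dimension} $\sfat_\gamma(\G)$ is the largest $n$ for which there are maps $x_t:\{\pm1\}^{t-1}\to\X$ and $s_t:\{\pm1\}^{t-1}\to\R$, $t\le n$, such that for every $y\in\{\pm1\}^n$ some $g\in\G$ satisfies
$$y_t\big(g(x_t(y_{<t}))-s_t(y_{<t})\big)\ge\gamma\qquad\text{for all }t\le n.$$
The \emph{fat-shattering dimension} $\fat_\gamma(\G)$ is defined in the same way, with constant maps $x_t$ and $s_t$.
\end{definition}

\begin{theorem}
\label{thm:fat}
Suppose that $\G\subseteq[-1,1]^\X$ spans a vector space of dimension $d$. For all $0<\delta<\gamma\le1$,
$$\sfat_\gamma(\G)\le\frac{C\log^2\big(2/(\gamma-\delta)\big)}{(\gamma-\delta)^2}\;D^{2/3}\,\fat_\delta(\G)^{1/3}.$$
\end{theorem}

The two scales may be arbitrarily close, but their order cannot be reversed. Indeed, the class $\{\pm\gamma\}^d$ has $\sfat_\gamma=d$, and has $\fat_\delta=0$ for every $\delta>\gamma$.

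The proof needs a bound for finite domains that is linear in the logarithm of the domain size and loses no constant factor in the scale. We prove it in the Appendix.

\begin{lemma}
\label{lem:finite}
Let $\G\subseteq[-1,1]^{\X_0}$ be nonempty, with $|\X_0|=N$. Let $\delta\in(0,1]$ and $\eta\in(0,1/2]$, let $v\ge\fat_\delta(\G)$ be an integer, and put $J=v\log_2(8N/\eta)$. Let $Y_1,\ldots,Y_n$ be independent uniform signs, and let each $X_t\in\X_0$ be a function of $Y_{<t}$. Then
$$\E\sup_{g\in\G}\sum_{t=1}^nY_tg(X_t)\le\Big(\delta+\frac{3\eta}2\Big)n+3J+4\sqrt{nJ\log(8/\eta)}.$$
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:fat}}]
Choose a basis $g_1,\ldots,g_d\in\G$ of the span. Identify $x$ with the vector $(g_1(x),\ldots,g_d(x))$, and identify $g$ with its vector of coefficients, so that $g(x)=\la g,x\ra$. The set $\X$ is then bounded and spans $\R^d$, and it follows that $\G$ is bounded too.

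Take maps $x_t,s_t$ of some depth $n\ge1$ as in the definition of $\sfat_\gamma$, and put $v=\fat_\delta(\G)\ge1$. We have $v\le d$. To see this, note that any $d+1$ points satisfy a nontrivial relation $\sum_ia_ix_i=0$. Shattering them with levels $s_i$ would give both $-\sum_ia_is_i>0$ and $\sum_ia_is_i>0$, from the sign patterns $\pm(\mathrm{sign}\,a_i)_i$.

Let $Y_t$ be independent uniform signs and let $X_t=x_t(Y_{<t})$. Each $Y_ts_t(Y_{<t})$ has mean zero, so
$$\gamma n\le\E\sup_g\sum_tY_t\la g,X_t\ra\le\E\sup_g\sum_tY_t\la g,\pi X_t\ra+\E\sup_g\Big\la g,\sum_tY_t(X_t-\pi X_t)\Big\ra,$$
where $\pi$ is given by Lemma~\ref{lem:quantize} with $k=(D/v)^{2/3}\ge1$. The errors $Y_t(X_t-\pi X_t)$ are already centered, so that lemma bounds the last term. To the other term we apply Lemma~\ref{lem:finite}, with $N\le e^k$ and $\eta=(\gamma-\delta)/2$. Writing $\Lambda=\log(8/\eta)$, we arrive at
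$$\frac{\eta n}2\le3J+4\sqrt{nJ\Lambda}+C\sqrt{Dn}\,k^{-1/4}.$$
One of the three terms on the right is at least $\eta n/6$, and therefore $n\le C\eta^{-2}(J\Lambda+D/\sqrt k)$. It remains to note that $J\le Cvk\Lambda$ and that $vk=D/\sqrt k=D^{2/3}v^{1/3}$.
\end{proof}

For a class $\Hc\subseteq\{\pm1\}^\X$, the numbers $\fat_1(\Hc)$ and $\sfat_1(\Hc)$ are the VC dimension $\VC(\Hc)$ and the Littlestone dimension $\Ldim(\Hc)$. The \emph{approximate rank} $\rank_\theta(\Hc)$ is the least dimension of a vector space of functions that approximates every $h\in\Hc$ to within $\theta$ in the supremum norm \cite{ALSV}.

\begin{corollary}
\label{cor:littlestone}
For every $\theta<1/2$ there is a constant $C_\theta$ such that every class with $\rank_\theta(\Hc)\le d$ satisfies
$$\Ldim(\Hc)\le C_\theta\,D^{2/3}\,\VC(\Hc)^{1/3}.$$
\end{corollary}

\begin{proof}
Let $\G$ consist of the approximating functions, divided by $2$. Then $\sfat_{(1-\theta)/2}(\G)\ge\Ldim(\Hc)$. Two values in $\G$ that approximate the same label differ by at most $\theta<1/2$. Hence any set that $\G$ shatters at scale $1/4$ is shattered by $\Hc$. Apply Theorem~\ref{thm:fat} with $\delta=1/4$ and $\gamma=(1-\theta)/2$.
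\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In our constructions the Adversary walks down a binary tree of depth $n$, and the best decision in hindsight is the path it took. To keep the batch problem easy, a decision must be penalized at nodes that are off its path. Giving each level its own equality test would cost about $n^2$ dimensions. We save nearly a factor of $n$ by sharing tests among levels.

\subsection{Testing Prefixes in Low Dimension}

Fix integers $b\ge2$ and $r\ge1$, let $n=b^r$, and write $[t]=\{1,\ldots,t\}$. For $0\le t<n$, let $\I(t)$ consist of the nonempty integer intervals among
$$\big(\,b^j\lfloor t/b^j\rfloor,\ b^{j-1}\lfloor t/b^{j-1}\rfloor\,\big],\qquad j=1,\ldots,r.$$
These intervals partition $[t]$, and there are at most $r$ of them. Let $\I=\bigcup_t\I(t)$. The $j$th interval is determined by $\lfloor t/b^{j-1}\rfloor$, which takes $n/b^{j-1}$ values, and its length is less than $b^j$. Therefore
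\begin{equation}
\label{eq:length}
\sum_{I\in\I}|I|\le rbn.
\end{equation}

Fix $\beta\in(0,1)$. For each $I\in\I$, choose unit vectors $u_I(y)$, $y\in\{\pm1\}^I$, in dimension $\lceil4|I|/\beta^2\rceil$, whose pairwise inner products are at most $\beta$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. For sign strings $\omega$ and $x$ that are both defined on $I$, put
$$e_I(\omega,x)=1-\la u_I(\omega_I),u_I(x_I)\ra.$$
This number is $0$ if the strings agree on $I$, and lies in $[1-\beta,1+\beta]$ otherwise. Encoding blocks of a string at several scales is a familiar device in the study of tree codes \cite{Schulman}.

\subsection{General Games: The Dimension Bound Is Nearly Attained}

\begin{theorem}
\label{thm:lower}
Let $b\ge2$, $r\ge1$, $n=b^r$ and $B=12r+1$. There is a linear game in dimension at most $Crn^{1+1/r}$ such that
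$$\Risk_m\le\frac{C\log(2m)}{\sqrt m}\quad\text{for all }m,
\qquad\qquad
\Reg_T\ge\begin{cases}T/B&\text{if }T\le n,\\[2pt] \sqrt{nT}/(2B)&\text{if }T\ge n.\end{cases}$$
\end{theorem}

The theorem refutes \eqref{eq:question} for general games. Fix $r$, fix $\eps<1/(3B)$, and let $b$ grow. Then $m(\eps)$ stays bounded, while $T(3\eps)>n=\Omega(d^{\,r/(r+1)})$. Since $r$ is arbitrary, no $c>0$ can work.

Alternatively, take $b=2$ and the largest $r$ that fits in dimension $d$, so that $n\ge cd/\log d$ and $B\le C\log d$. This matches \eqref{eq:trivial} up to logarithmic factors.

\begin{corollary}
For every sufficiently large $d$ there is a linear game in dimension $d$ with
$$\Risk_m\le\frac{C\log(2m)}{\sqrt m}\quad\text{for all }m,\qquad\qquad\Reg_T\ge\frac{c\sqrt{dT}}{\log^{3/2}d}\quad\text{for all }T\ge d.$$
\end{corollary}

Let us describe the game. Take $\beta=1/2$. The Player's pure actions are the sign strings $\omega$ of length $|\omega|\in\{0,\ldots,n\}$, and we set $\omega_s=0$ for $s>|\omega|$. An outcome is a pair $(x,y)$, where $x$ is a sign string of length less than $n$ and $y\in\{\pm1\}$. The loss is $L/B$, where
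\begin{equation}
\label{eq:loss}
L(\omega;x,y)=8\sum_{I\in\I(|x|),\ I\subseteq[|\omega|]}e_I(\omega,x)\ -\ y\,\omega_{|x|+1}.
\end{equation}
We call the first term the \emph{penalty} and the second the \emph{bet}. The penalty lies in $[0,12r]$, so $|L|\le B$.

This is a linear game. Represent $\omega$ by the numbers $\omega_1,\ldots,\omega_n$, together with one block $(1,u_I(\omega_I))$ for each $I\in\I$, the block being set to zero when $I\not\subseteq[|\omega|]$. For each outcome, \eqref{eq:loss} is a linear function of this vector. By \eqref{eq:length}, the dimension is at most $Crbn$. We let $\F$ be the convex hull of the pure actions.

An action can stop early, and so avoid any further penalty. For this reason, an empirical minimizer must agree with most of the sample points on which it bets, and it can be recovered from very few of them.

\begin{lemma}
\label{lem:compress}
Let $\hat\omega$ be a shortest minimizer of $\sum_{i=1}^mL(\omega;x_i,y_i)$. Then $\hat\omega$ can be built from the empty string in at most $1+\log_4m$ steps of the following kind: choose an index $i$ such that $|x_i|$ is at least the current length, copy the symbols of $x_i$ from the next position through position $|x_i|$, and append one further sign.
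\end{lemma}

\begin{proof}
Let $h=|\hat\omega|$. For $0\le j\le h$, put $A_j=\{i:j\le|x_i|<h\}$. Call $i\in A_j$ \emph{$j$-bad} if $x_i$ and $\hat\omega$ differ at some position in $(j,|x_i|]$. Fix $j<h$, let $\omega'$ be the prefix of $\hat\omega$ of length $j$, and consider
$$\Delta_i=L(\hat\omega;x_i,y_i)-L(\omega';x_i,y_i).$$
Every term in the penalty of $\omega'$ appears, with the same value, in the penalty of $\hat\omega$. If $i\notin A_j$, the two bets are equal, so $\Delta_i\ge0$. If $i\in A_j$, only $\hat\omega$ bets, so $\Delta_i\ge-1$. If moreover $i$ is $j$-bad, some interval of $\I(|x_i|)$ contains a disagreement beyond position $j$. This interval is contained in $[h]$ but not in $[j]$, so it adds at least $4$ to $\Delta_i$. Since $\hat\omega$ is a shortest minimizer, $\sum_i\Delta_i<0$. We conclude that
\begin{equation}
\label{eq:bad}
4\cdot\#\{i\in A_j:i\text{ is $j$-bad}\}<|A_j|\qquad\text{for every }j<h.
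\end{equation}

Now suppose that the first $j<h$ symbols of $\hat\omega$ have been built. By \eqref{eq:bad}, some $i\in A_j$ is not $j$-bad. Choose such an $i$ with $|x_i|$ as large as possible. One step with this index produces the first $j'=|x_i|+1$ symbols of $\hat\omega$, and $j<j'\le h$. By the choice of $i$, every element of $A_{j'}$ is $j$-bad, so $|A_{j'}|<|A_j|/4$. We start with $|A_0|\le m$, and $A_j$ is nonempty as long as $j<h$. This proves the bound on the number of steps.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:lower}}]
We bound the excess risk of $\hat\omega$ by the sample compression argument of Littlestone and Warmuth \cite{LW}. Write $\ell=L/B$ and $s=\lfloor1+\log_4m\rfloor$, and let $Z_1,\ldots,Z_m$ be drawn independently from $p$. A \emph{description} is a sequence of at most $s$ pairs, each consisting of a sample index and a sign. There are at most $(2m+1)^s$ descriptions. A description $\kappa$ determines an action $\omega^\kappa$ by the procedure of Lemma~\ref{lem:compress}, inadmissible steps being skipped. This action depends only on the sample points named in $\kappa$. Conditionally on those points,
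$$U_\kappa=\sum_{i\text{ not named in }\kappa}\big(\E_{Z\sim p}\,\ell(\omega^\kappa;Z)-\ell(\omega^\kappa;Z_i)\big)$$
is a sum of independent centered variables, each confined to an interval of length $2$. The omitted indices contribute at most $2s$. Since $\hat\omega=\omega^\kappa$ for some $\kappa$, inequality \eqref{eq:maximal} gives
$$\E\left[\E_{Z\sim p}\,\ell(\hat\omega;Z)-\frac1m\sum_{i=1}^m\ell(\hat\omega;Z_i)\right]\le\sqrt{\frac{2s\log(2m+1)}m}+\frac{2s}m.$$
The expected minimal empirical loss is at most $\Phi(p)$, and the bound on $\Risk_m$ follows.

For the regret we exhibit a joint distribution, using the block construction of \cite{BPS}. Divide the rounds into $q=\min\{n,T\}$ consecutive blocks, each of length at least $\lfloor T/q\rfloor$. The Adversary keeps a string $x$, which is initially empty. Within a block it plays $(x,Y_t)$ with independent uniform signs $Y_t$. At the end of block $j$ it appends to $x$ the sign of the sum $S_j$ of the $Y_t$ in that block, taking $+1$ if $S_j=0$.

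Under each conditional distribution, every bet has mean zero and every penalty is nonnegative. Hence $\Phi(p_t)\ge0$. On the other hand, the Adversary's final string extends every string it played. As an action, this string pays no penalty and has total loss $-\sum_j|S_j|/B$. Theorem~\ref{thm:dual} gives
$$\Reg_T\ge\frac1B\sum_{j=1}^q\E|S_j|.$$
If $T\le n$, the right side equals $T/B$. If $T\ge n$, Khintchine's inequality gives $\E|S_j|\ge\sqrt{\lfloor T/n\rfloor/2}\ge\frac12\sqrt{T/n}$, and the proof is complete.
\end{proof}

The example shows why symmetry matters. The penalty is always nonnegative, which is what makes it safe to stop early. Once the Adversary may also play $-z$, each shared test can become a reward, and Theorem~\ref{thm:upper} shows that for $r\ge3$ the sample complexity must then grow polynomially in $n$ at a sufficiently small fixed accuracy.

\subsection{Limits of the Upper Bounds}

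The same tests show how far the results of Section~\ref{sec:upper} could be improved. That some power of $d$ is necessary already follows from \cite{ALSV}, where thresholds on $2^n$ points are shown to have approximate rank $O(n^3)$. The case $r=1$ below is the standard low-rank approximation of the identity matrix, applied to each level of a tree.

\begin{proposition}
\label{prop:prefix}
Let $r\ge1$ and $1-1/r<\theta<1$. For all $b\ge2$ and $v\ge1$, with $n=b^r$, there is a class $\Hc$ with
$$\VC(\Hc)=v,\qquad\Ldim(\Hc)\ge v(n-1),\qquad\rank_\theta(\Hc)\le C_{r,\theta}\,v\,n^{1+1/r}.$$
\end{proposition}

\begin{proof}
First let $v=1$. The domain consists of the nonempty sign strings of length less than $n$. For $\omega\in\{\pm1\}^{n-1}$, let $h_\omega(x)=+1$ if $x$ is a prefix of $\omega$, and let $h_\omega(x)=-1$ otherwise. Two incomparable strings cannot both be positive, and a string cannot be positive while one of its prefixes is negative. Hence the VC dimension is $1$. Querying a child of the current node reveals $\omega$ one symbol at a time, so the Littlestone dimension is at least $n-1$.

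Choose $\beta>0$ so small that $(1-\theta)r(1+\beta)\le1-\beta$, and define
$$g_\omega(x)=(1-\theta)\left(1-\frac2{1-\beta}\sum_{I\in\I(|x|)}e_I(\omega,x)\right).$$
If $x$ is a prefix of $\omega$, then $g_\omega(x)=1-\theta$. Otherwise the sum lies in $[1-\beta,r(1+\beta)]$, and so $g_\omega(x)\in[-1-\theta,-1+\theta]$. By \eqref{eq:length}, the functions $g_\omega$ span a space of dimension at most $Crbn/\beta^2$. For general $v$, take the product of $v$ copies of this class on disjoint domains.
\end{proof}

The case $r=3$ shows that Corollary~\ref{cor:littlestone} is false for $\theta>2/3$, so some restriction on $\theta$ is necessary. The case $r=1$ gives, for every fixed $\theta>0$, classes with $\Ldim=\Omega(\sqrt{d\cdot\VC})$. Thus the exponent of $d$ in Theorem~\ref{thm:fat} and Corollary~\ref{cor:littlestone} cannot be smaller than $1/2$.

The same is true of Theorem~\ref{thm:upper}. Take $r=v=1$, and consider the symmetric game with outcomes $(x,y)$ and losses $-y\,g_\omega(x)/2$. Each $g_\omega$ is within $\theta$ of a member of a class of VC dimension one, so uniform convergence gives $\Risk_m\le C(\theta+m^{-1/2})$. Uniform signs along the shattered tree give $\Reg_T\ge(1-\theta)T/2$ for $T<n$. With $\eps$ a small constant and $\theta=c\eps$, the sample size $m(\eps)$ is bounded while $T(3\eps)=\Omega(\sqrt d)$. We leave open where in $[1/2,2/3]$ the best exponent lies.

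\section*{Appendix}

The proof of Lemma~\ref{lem:finite} combines three known ideas. We count shattered sets together with their levels, as in \cite{ABCH,MV}. We use the count as a halving potential, as in \cite{AHHM}. We then convert the resulting mistake bound into a finite family of predictors, as in \cite{BPS,RST}.

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $\Gamma$ be the set of integer multiples of $\eta$ in $[-3,3]$, so that $|\Gamma|\le7/\eta$. A \emph{pattern} is a pair $(S,s)$ with $S\subseteq\X_0$ and $s\in\Gamma^S$. A class $V\subseteq\G$ shatters the pattern if, for every $y\in\{\pm1\}^S$, some $g\in V$ has $y_x(g(x)-s_x)\ge\delta$ for all $x\in S$. Let $W(V)$ be the number of patterns that $V$ shatters. Then $W(\emptyset)=0$, and $W(V)\ge1$ for nonempty $V$ because of the empty pattern. A shattered pattern has at most $v$ points, so
$$W(\G)\le(1+N|\Gamma|)^v\le2^J.$$

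For $x\in\X_0$ and $a\in\Gamma$, let $V_a^+=\{g\in V:g(x)\ge a+\delta\}$ and $V_a^-=\{g\in V:g(x)\le a-\delta\}$. We claim that
\begin{equation}
\label{eq:split}
W(V_a^+)+W(V_a^-)\le W(V).
\end{equation}
A pattern shattered by either subclass is shattered by $V$. A pattern shattered by both cannot contain $x$, since its level at $x$ would have to be both at least $a+2\delta$ and at most $a-2\delta$. Adding the point $x$ with level $a$ to such a pattern gives a pattern that is shattered by $V$ and by neither subclass. This extension is injective, which proves \eqref{eq:split}.

Given a nonempty $V$ and a point $x$, let $a=a(V,x)$ be the least element of $\Gamma$ with $W(V_a^+)\le W(V)/2$. The class $V_{a'}^+$ is empty for $a'\ge1$ and equals $V$ for $a'\le-2$. Hence $a$ exists, $|a|\le2$, and $a-\eta\in\Gamma$. By minimality of $a$ and by \eqref{eq:split}, we also have $W(V_{a-\eta}^-)<W(V)/2$. We set $a(\emptyset,x)=0$.

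Each string $\kappa\in\{0,+,-\}^n$ now defines a predictor. It starts with $V=\G$, and in round $t$ it predicts $a_t^\kappa=a(V,X_t)$. Writing $a=a_t^\kappa$ and $x=X_t$, it then replaces $V$ by $V_a^+$ if $\kappa_t=+$, replaces $V$ by $V_{a-\eta}^-$ if $\kappa_t=-$, and keeps $V$ if $\kappa_t=0$. For fixed $\kappa$, the prediction $a_t^\kappa$ is a function of $Y_{<t}$.

Fix $g\in\G$ and a realization of the signs. Define $\kappa$ round by round: take $\kappa_t=+$ if $g(X_t)\ge a_t^\kappa+\delta$, take $\kappa_t=-$ if $g(X_t)\le a_t^\kappa-\eta-\delta$, and take $\kappa_t=0$ otherwise. The function $g$ never leaves $V$, and each nonzero symbol at least halves $W(V)$. Thus $\kappa$ belongs to the set $\mathcal K$ of strings with at most $J$ nonzero symbols. The difference $|g(X_t)-a_t^\kappa|$ is at most $\delta+\eta$ when $\kappa_t=0$, and it is always at most $3$. Therefore
\begin{equation}
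\label{eq:cover}
\sup_{g\in\G}\sum_{t=1}^nY_tg(X_t)\le(\delta+\eta)n+3J+\max_{\kappa\in\mathcal K}\sum_{t=1}^nY_ta_t^\kappa.
\end{equation}
For $\lambda\in(0,1]$ we have $|\mathcal K|\lambda^J\le(1+2\lambda)^n$. Taking $\lambda=(\eta/8)^2$ gives $\log|\mathcal K|\le2J\log(8/\eta)+2\lambda n$. By \eqref{eq:maximal}, the last term of \eqref{eq:cover} has expectation at most
$$2\sqrt{2n\log|\mathcal K|}\le4\sqrt{nJ\log(8/\eta)+\lambda n^2}\le4\sqrt{nJ\log(8/\eta)}+\frac{\eta n}2.$$
Taking expectations in \eqref{eq:cover} completes the proof.
\end{proof}

\end{document}
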